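# Exact Inertial Caps for Weak Convergence of an Adaptive Tseng Method with Summable Shrinkage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive Tseng method of Kitkuan, Padcharoen and Akkasriworn uses an inertial factor at most $(n-1)/(n+\alpha-1)$, caps the length of the inertial step by $\varepsilon_n$, and shrinks the result by a factor $1-\psi_n$. Its analysis assumes $\sum\psi_n=\infty$, but its experiments use summable $\psi_n$. Among nonincreasing caps with $\varepsilon_{n+1}/\varepsilon_n\to1$, we determine those that guarantee weak convergence for every solvable monotone inclusion with Lipschitz single-valued part in Hilbert space. If $\psi_n=0$ and $\alpha>1$, the exact condition is $\sum n\varepsilon_n^2<\infty$. If $\psi_n$ has exact order $n^{-q}$ with $1<q\le2$, it is $\varepsilon_n=o(n^{-q/2})$. Thus a summable shrinkage can change the threshold by a power of $n$. If $\psi_n=0$ and the bound on the inertial factor is a constant in $(1/3,1)$, the exact condition is $\sum\varepsilon_n^2<\infty$.

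**Keywords:** Inclusion problem; Inertial cap; Tseng's method; Weak convergence

## 1. Introduction

Convex programs, variational inequalities and sparse recovery models can all be written as monotone inclusions. Let $\mathcal H$ be a real Hilbert space, let $\mathcal K:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, and let $\mathcal B:\mathcal H\to2^{\mathcal H}$ be maximal monotone. The problem is to

$$\text{find } z\in\mathcal H\quad\text{such that}\quad 0\in(\mathcal K+\mathcal B)z. \tag{1.1}$$

We write $\Omega$ for its solution set and $J^{\mathcal B}_\eta=(\mathcal I+\eta\mathcal B)^{-1}$. Tseng's method [2] solves (1.1) with one resolvent and two evaluations of $\mathcal K$ per iteration.

For $\mathcal K=0$, Alvarez and Attouch [3] studied the inertial iteration

$$x_{n+1}=J^{\mathcal B}_{\eta_n}\big(x_n+\theta_n(x_n-x_{n-1})\big). \tag{1.2}$$

For $\Omega\neq\emptyset$ and $\inf\eta_n>0$, they proved weak convergence when

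$$0\le\theta_n\le\theta<1\quad\text{and}\quad\sum\theta_n\|x_n-x_{n-1}\|^2<\infty. \tag{1.3}$$

The summability is automatic if $\{\theta_n\}$ is nondecreasing and $\theta<1/3$. Results of this kind have been obtained for forward-backward methods [4, 5], Tseng's method [6] and perturbed fixed point iterations [7]. Attouch and Peypouquet [8] and Attouch and Cabot [9] allow $\theta_n\to1$, which they compensate for by regularizing or relaxing the resolvent step.

Kitkuan, Padcharoen and Akkasriworn [1] instead apply an unrelaxed Tseng step, with the step size rule of Liu and Yang [10], at the point

$$z_n=(1-\psi_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\qquad 0\le\theta_n\le\min\Big\{\beta_n,\frac{\varepsilon_n}{\|x_n-x_{n-1}\|}\Big\},$$

where $\beta_n=(n-1)/(n+\alpha-1)$. They assume $\sum\psi_n=\infty$. In [1, (3.23)] they also use $\varepsilon_n=o(\psi_n)$, as is usual for anchored methods (see [11]).

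All their experiments, however, take $\psi_n=10^{-8}(n+1)^{-2}$ and $\varepsilon_n=\psi_n^2$. Both the shrinkage and the inertia are then summable errors, and no inertial step is longer than $10^{-16}$. This suggests a question: *when the shrinkage is summable, how large may the caps be?*

In this paper we answer it in the following three cases, for nonincreasing caps with $\varepsilon_{n+1}/\varepsilon_n\to1$. The last column is necessary and sufficient for weak convergence on all solvable problems (1.1).

| Bound $\beta_n$ | Shrinkage | Exact condition |
|---|---|---|
| constant in $(1/3,1)$ | $\psi_n=0$ | $\sum\varepsilon_n^2<\infty$ |
| $\frac{n-1}{n+\alpha-1}$, $\alpha>1$ | $\psi_n=0$ | $\sum n\varepsilon_n^2<\infty$ |
| $\frac{n-1}{n+\alpha-1}$, $\alpha>0$ | $\psi_n\asymp n^{-q}$, $1<q\le2$ | $\varepsilon_n=o(n^{-q/2})$ |

With the other parameters of the experiments in [1], every cap $o(1/n)$ gives convergence, whereas every cap $b/n$ with $b>0$ fails on a problem in $\mathbb R^4$.

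Sufficiency in the first row is essentially classical [3, 6]. In the second row it builds on the summation weights of Attouch and Cabot [9], with an additional estimate for the steps at which the cap is active. The main contributions are sufficiency in the third row and necessity in all three rows, which we have not found in the literature. Rotations are a familiar obstruction to large inertia (see [8]). In our counterexamples, a rotating component of size $\varepsilon_n$ supplies a surplus of monotonicity, which allows a second component to keep drifting.

## 2. Preliminaries

We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants. Complex Hilbert spaces are regarded as real ones.

**Lemma 2.1** ([12]).

(a) *The operator $\mathcal K+\mathcal B$ in (1.1) is maximal monotone. Hence $\Omega$ is closed and convex, and if $v_n\in(\mathcal K+\mathcal B)s_n$, $v_n\to0$ and $s_n\rightharpoonup s$, then $s\in\Omega$.*

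(b) *Every monotone subset of $\mathcal H\times\mathcal H$ lies in the graph of a maximal monotone operator.*

(c) *For $x,y\in\mathcal H$ and $t\in\mathbb R$,*
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.$$

**Lemma 2.2** (Opial; see [12]). *Let $\Omega\ne\emptyset$. If $\|x_n-z\|$ converges for every $z\in\Omega$ and all weak sequential cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.3** ([12, 13]).

(a) *If nonnegative sequences satisfy $a_{n+1}+b_n\le(1+r_n)a_n+r_n'$ with $\sum(r_n+r_n')<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.*

(b) *If a real sequence satisfies $a_{n+1}\le(1-r_n)a_n+o(r_n)$ with $r_n\in[0,1]$ and $\sum r_n=\infty$, then $\limsup a_n\le0$.*

**Definition 2.4.** A positive sequence $\{\varepsilon_n\}$ is *regular* if it is nonincreasing and $\varepsilon_{n+1}/\varepsilon_n\to1$. A sequence $\{T_n\}$ is a *scale* if $T_n\ge1$ and $0\le T_{n+1}-T_n\le A$ for some constant $A$.

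**Example 2.5.** Put $\beta_n=(T_n-1)/T_{n+1}$. The scale $T_n=1/(1-\beta)$ gives $\beta_n=\beta\in[0,1)$. For $\alpha>1$, the scale $T_n=(n+\alpha-2)/(\alpha-1)$ gives $\beta_n=(n-1)/(n+\alpha-1)$.

## 3. Main Results

**Assumption 1.** The operator $\mathcal K$ is monotone and $\mathcal L$-Lipschitz for some $\mathcal L>0$, the operator $\mathcal B$ is maximal monotone, and $\Omega\ne\emptyset$.

The following is Algorithm 1 of [1], with a general bound $\beta_n$ and summable $\psi_n$. We omit its stopping test $s_n=z_n$.

**Algorithm 1.** Adaptive Tseng method with capped inertia

**Initialization:** Take $x_0,x_1\in\mathcal H$, $\mu\in(0,1)$, $\eta_1>0$, $\beta_n\in[0,1]$, $\varepsilon_n>0$, and summable sequences $\varphi_n\ge0$ and $\psi_n\in[0,1)$.

**Step 1:** Put $D_n=\|x_n-x_{n-1}\|$, choose $0\le\theta_n\le\hat\theta_n:=\min\{\beta_n,\varepsilon_n/D_n\}$, and compute
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad z_n=(1-\psi_n)w_n.$$

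**Step 2:** Compute $s_n=J^{\mathcal B}_{\eta_n}(z_n-\eta_n\mathcal Kz_n)$.

**Step 3:** Compute
$$x_{n+1}=s_n-\eta_n(\mathcal Ks_n-\mathcal Kz_n),\qquad \eta_{n+1}=\min\Big\{\frac{\mu\|s_n-z_n\|}{\|\mathcal Ks_n-\mathcal Kz_n\|},\ \eta_n+\varphi_n\Big\}.$$

A fraction with zero denominator is read as $+\infty$. We call any sequence $\{x_n\}$ so generated, for a problem satisfying Assumption 1, a *run*. For $z\in\Omega$ put

$$c=\frac{1-\mu^2}{14},\quad d_n=\|s_n-z_n\|,\quad h_n=\|x_n-z\|^2,\quad e_n=\psi_n(\|z\|^2-\|z_n\|^2)-cd_n^2 .$$

**Lemma 3.1.** *For all large $n$,*
$$h_{n+1}\le(1-\psi_n)\|w_n-z\|^2-cD_{n+1}^2+\varepsilon_n^2+e_n. \tag{3.1}$$
*If $d_n\to0$ and $z_n\rightharpoonup s$ along a subsequence, then $s\in\Omega$.*

*Proof.* We have $\min\{\eta_1,\mu/\mathcal L\}\le\eta_{n+1}\le\eta_n+\varphi_n$, so $\eta_n$ has a positive limit. Thus $\mu_n:=\mu\eta_n/\eta_{n+1}\to\mu$, and Step 3 gives $\|x_{n+1}-s_n\|\le\mu_nd_n$. In particular, $\|x_{n+1}-z_n\|\le2d_n$ for large $n$.

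By Steps 2 and 3, $v_n:=(z_n-x_{n+1})/\eta_n\in(\mathcal K+\mathcal B)s_n$. The last assertion therefore follows from Lemma 2.1(a). Monotonicity also gives Tseng's inequality

$$h_{n+1}=\|z_n-z\|^2-d_n^2+\|x_{n+1}-s_n\|^2-2\eta_n\langle v_n,s_n-z\rangle\le\|z_n-z\|^2-(1-\mu_n^2)d_n^2.$$

By Lemma 2.1(c),

$$\|z_n-z\|^2=(1-\psi_n)\|w_n-z\|^2+\psi_n(\|z\|^2-\|z_n\|^2)-(1-\psi_n)\|z_n-w_n\|^2.$$

For large $n$ we have $D_{n+1}^2\le12d_n^2+3\|z_n-w_n\|^2+3\varepsilon_n^2$, together with $1-\mu_n^2\ge13c$ and $1-\psi_n\ge3c$. Combining these relations gives (3.1). □

Given a run and a scale, choose weights $\tau_n\in[1,T_n]$ satisfying

$$\tau_n=\min\{T_n,\ 1+\theta_n\tau_{n+1}\}. \tag{3.2}$$

To obtain them, solve (3.2) backwards from $\tau_N=1$ and let $N\to\infty$. For each fixed $n$ the values are nondecreasing in $N$, so the limits exist. Without the truncation by $T_n$, these are the weights of [9]. Put

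$$g_n=1+\theta_n\tau_{n+1}-\tau_n\ge0,\qquad \lambda_n=\tau_{n+1}\psi_n,$$
$$E_n=\varepsilon_n^2+T_{n+1}(\varepsilon_n^2-\varepsilon_{n+1}^2),\qquad R_n=\frac5c\tau_{n+1}E_n+g_nD_n,$$
$$U_n=h_n+cD_n^2,\qquad V_n=U_n+(\tau_n-1)(h_n-h_{n-1})-\frac2c\varepsilon_n^2(\tau_n-1)^2 .$$

**Lemma 3.2.** *Suppose that $\{\varepsilon_n\}$ is nonincreasing and $T_n\varepsilon_n\to0$. Then*
$$|V_n-U_n|\le o(1)(1+U_n), \tag{3.3}$$
*and, for all large $n$,*
$$V_{n+1}\le V_n-\frac c2D_n^2-\lambda_n\|w_n-z\|^2+\tau_{n+1}e_n+R_n(1+h_n). \tag{3.4}$$

*Proof.* Since $\tau_n-1\le\theta_n\tau_{n+1}$, both $(\tau_n-1)D_n$ and $(\tau_n-1)\varepsilon_n$ are at most $T_{n+1}\varepsilon_n$, which tends to zero. Also,
$$h_n-h_{n-1}=2\langle x_n-x_{n-1},x_n-z\rangle-D_n^2.$$
This proves (3.3) and shows that $h_n-h_{n-1}\le D_n(1+h_n)$.

Let $\Gamma_n=h_n+(\tau_n-1)(h_n-h_{n-1})$. Then
$$\Gamma_{n+1}-\Gamma_n=\tau_{n+1}\big[h_{n+1}-h_n-\theta_n(h_n-h_{n-1})\big]+g_n(h_n-h_{n-1}).$$
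Lemma 2.1(c) gives $\|w_n-z\|^2\le h_n+\theta_n(h_n-h_{n-1})+2\theta_nD_n^2$. Using (3.1) and $\tau_{n+1}\ge1$, we obtain

$$\begin{aligned}\Gamma_{n+1}-\Gamma_n\le{}&2\tau_{n+1}\theta_nD_n^2-cD_{n+1}^2-\lambda_n\|w_n-z\|^2\\&+\tau_{n+1}(\varepsilon_n^2+e_n)+g_nD_n(1+h_n).\end{aligned} \tag{3.5}$$

The first term on the right needs care, because $D_n$ may be much larger than $\varepsilon_n$. From $\theta_nD_n\le\varepsilon_n$ we get $\theta_nD_n^2\le\varepsilon_n^2+(1-\theta_n)\varepsilon_nD_n$. With $S_n=(\tau_n-1)^2$, we also have
$$(1-\theta_n)^2\tau_{n+1}^2\le\tau_{n+1}^2-\theta_n^2\tau_{n+1}^2\le S_{n+1}-S_n+2\tau_{n+1}.$$
Young's inequality now yields
$$2\tau_{n+1}\theta_nD_n^2\le\frac c2D_n^2+\Big(2+\frac4c\Big)\tau_{n+1}\varepsilon_n^2+\frac2c\varepsilon_n^2(S_{n+1}-S_n).$$

Insert this in (3.5) and use $V_n=\Gamma_n+cD_n^2-\frac2c\varepsilon_n^2S_n$. The terms involving the caps add up to
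$$\Big(3+\frac4c\Big)\tau_{n+1}\varepsilon_n^2+\frac2cS_{n+1}(\varepsilon_n^2-\varepsilon_{n+1}^2).$$
This is at most $\frac5c\tau_{n+1}E_n$, since $S_{n+1}\le\tau_{n+1}T_{n+1}$. Hence (3.4) holds. □

**Lemma 3.3.** *Assume the hypotheses of Lemma 3.2.*

(a) *If $\sum(\lambda_n+R_n)<\infty$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

(b) *If $\psi_n>0$, $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $R_n=o(\lambda_n)$, then $\{x_n\}$ converges strongly to the point $p$ of least norm in $\Omega$.*

*Proof.* (a) By (3.3), $1+V_n\ge\frac12(1+U_n)$ for large $n$. Since $\tau_{n+1}e_n\le\lambda_n\|z\|^2-cd_n^2$, inequality (3.4) gives
$$1+V_{n+1}+\frac c2D_n^2+cd_n^2\le(1+2R_n)(1+V_n)+\lambda_n\|z\|^2.$$
By Lemma 2.3(a), $V_n$ converges and $D_n,d_n\to0$. Thus $U_n$ is bounded, and (3.3) shows that $h_n$ converges for every $z\in\Omega$. Moreover, $\|z_n-x_n\|\le\varepsilon_n+\psi_n\|w_n\|\to0$. Lemmas 3.1 and 2.2 complete the proof of (a).

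(b) Take $z=p$. We first show that $\limsup e_n/\psi_n\le0$. Otherwise $e_n\ge\gamma\psi_n$ along a subsequence, for some $\gamma>0$. Along it,
$$\|z_n\|^2\le\|p\|^2-\gamma\quad\text{and}\quad cd_n^2\le\psi_n\|p\|^2\to0.$$
By Lemma 3.1, a weak cluster point of these $z_n$ is a solution of smaller norm than $p$, which is impossible.

Now $\|w_n-p\|^2\ge\frac12h_n-\varepsilon_n^2$, and $\lambda_n\le1$ eventually. Hence (3.4) gives
$$V_{n+1}\le V_n-\tfrac12\lambda_nU_n+o(\lambda_n)(1+U_n)\le V_n-\tfrac13\lambda_nU_n+o(\lambda_n).$$
By (3.3), $V_n\le2U_n+o(1)$, so $V_{n+1}\le(1-\lambda_n/6)V_n+o(\lambda_n)$. Lemma 2.3(b) gives $\limsup V_n\le0$. Since $U_n\le2V_n+o(1)$, we conclude that $U_n\to0$. □

**Theorem 3.4.** *Let $\beta_n=(T_n-1)/T_{n+1}$ for a scale $\{T_n\}$, and let $\{\varepsilon_n\}$ be nonincreasing. If $\sum T_n(\varepsilon_n^2+\psi_n)<\infty$, then every run converges weakly to a point of $\Omega$.*

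*Proof.* Here $1+\theta_n\tau_{n+1}\le T_n$, so $g_n=0$. We have $\varepsilon_n\to0$, $T_{n+1}\le(1+A)T_n$ and $T_{n+1}^2-T_n^2\le2AT_{n+1}$. Interchanging sums of nonnegative terms gives
$$\sum_nT_{n+1}^2(\varepsilon_n^2-\varepsilon_{n+1}^2)=T_1^2\varepsilon_1^2+\sum_n(T_{n+1}^2-T_n^2)\varepsilon_n^2<\infty.$$
The tail of the left side from index $n$ is at least $T_n^2\varepsilon_n^2$, so $T_n\varepsilon_n\to0$. Together with the hypothesis, the same estimates give $\sum(\lambda_n+R_n)<\infty$. Lemma 3.3(a) applies. □

**Theorem 3.5.** *Let $1<q\le2$, $\psi_n\asymp n^{-q}$ and $\varepsilon_n=o(n^{-q/2})$. Then, for any $\beta_n\in[0,1]$, every run converges weakly to a point of $\Omega$.*

*Proof.* Use the scale $T_n=n^{q/2}$, for which $A=1$.

**Claim 1.** We may assume that the hypotheses of Lemma 3.2 hold and that $E_n=o(\psi_n)$.

A run remains a run when the caps are enlarged. Replace them by
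$$\bar\varepsilon_n=\sup_k\varepsilon_k\min\{1,(k/n)^2\}.$$
This sequence is nonincreasing, and
$$n^{q/2}\bar\varepsilon_n\le\sup_kk^{q/2}\varepsilon_k\min\{1,k/n\}\to0.$$
Also $\bar\varepsilon_{n+1}\ge(\frac n{n+1})^2\bar\varepsilon_n$, so $\bar\varepsilon_n^2-\bar\varepsilon_{n+1}^2\le4\bar\varepsilon_n^2/(n+1)$. For the new caps, $E_n\le5\bar\varepsilon_n^2=o(\psi_n)$.

**Claim 2.** $R_n=o(\lambda_n)$.

By Claim 1, only $g_nD_n$ remains to be estimated. Suppose that $n$ is large and $g_n>0$. Then $\tau_n=T_n$, and therefore
$$g_n\le1+T_{n+1}-T_n\le2,\qquad \theta_n\tau_{n+1}>T_n-1\ge\tfrac12T_{n+1}.$$
The second relation forces $\theta_n\ge\frac12$ and $\tau_{n+1}\ge\frac12T_{n+1}$. At these indices, $g_nD_n\le4\varepsilon_n=o(n^{-q/2})$ and $\lambda_n\asymp n^{-q/2}$. This proves the claim.

Finally, $\lambda_n\le T_{n+1}\psi_n\to0$. If $\sum\lambda_n<\infty$, apply Lemma 3.3(a). Otherwise apply Lemma 3.3(b). □

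We turn to necessity. For the constructions we take $\mathcal K=0$, so that $x_{n+1}=J^{\mathcal B}_{\eta_n}z_n$ and $\eta_{n+1}=\eta_n+\varphi_n$. Write $\eta=\lim\eta_n$. For a sequence $\xi=\{\xi_n\}_{n\ge0}$ in a Hilbert space, define

$$F_{n+1}\xi=\eta_n^{-1}\big[(1-\psi_n)\big(\xi_n+\beta_n(\xi_n-\xi_{n-1})\big)-\xi_{n+1}\big],\qquad n\ge1.$$

Then $\xi$ satisfies the iteration with $\theta_n=\beta_n$ exactly when $F_n\xi\in\mathcal B\xi_n$ for all $n\ge2$. Adopt the convention $\xi_\infty=F_\infty\xi=0$, and put

$$Q_{nk}(\xi)=\langle F_n\xi-F_k\xi,\ \xi_n-\xi_k\rangle,\qquad 2\le n<k\le\infty.$$

Each $Q_{nk}$ is quadratic in $\xi$ and additive over orthogonal components. The next lemma shows that monotonicity need only be checked for large indices.

**Lemma 3.6.** *Let $\{\varepsilon_n\}$ be regular and $\beta_n>0$ for $n\ge2$. Let $\xi$ be a bounded sequence in a Hilbert space $\mathcal G$ such that $\|\xi_n-\xi_{n-1}\|=O(\varepsilon_n)$ and $Q_{nk}(\xi)\ge0$ for $n_0\le n<k\le\infty$. Then there are a maximal monotone operator $\mathcal B$ on $\mathcal G\times\mathbb R$ with $0\in\mathcal B0$, and a run whose $\mathcal G$-component is a positive multiple of $\xi$, such that*
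$$\theta_n=\hat\theta_n=\beta_n,\qquad D_n\le\varepsilon_n,\qquad s_n\ne z_n\qquad(n\ge1). \tag{3.6}$$

*Proof.* For $\sigma>0$, let $u_0=u_1=1$ and
$$u_{n+1}=\frac{1-\psi_n}{1+\sigma\eta_n}\big((1+\beta_n)u_n-\beta_nu_{n-1}\big).$$
Then $F_nu=\sigma u_n$, and $Q_{nk}(u)=\sigma(u_n-u_k)^2$.

Induction on $j\ge1$ shows that $(-1)^{j+1}\sigma^ju_{2j}$ and $(-1)^j\sigma^ju_{2j+1}$ have finite positive limits as $\sigma\to\infty$. Hence $u_2,u_3,\dots$ are distinct nonzero rational functions of $\sigma$. Avoiding a countable set, fix $\sigma\ge6/\eta_1$ at which their values are distinct and nonzero.

We have $|u_{n+1}|\le\frac12\max\{|u_n|,|u_{n-1}|\}$. Thus $u_n\to0$ geometrically, and regularity gives $|u_n-u_{n-1}|=O(\varepsilon_n)$. It also follows that $Q_{nk}(u)$ has a positive lower bound over $2\le n<n_0$ and $n<k\le\infty$.

The numbers $Q_{nk}(\xi)$ are bounded. So, for $b$ large enough, $x=a(\xi,bu)$ satisfies $Q_{nk}(x)\ge0$ for all $2\le n<k\le\infty$ and every $a>0$. Choose $a$ so small that $D_n\le\varepsilon_n$ for all $n$. Then $\hat\theta_n=\beta_n$.

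By Lemma 2.1(b), the pairs $(x_n,F_nx)$, $2\le n\le\infty$, lie in the graph of a maximal monotone operator $\mathcal B$. Then $0\in\mathcal B0$ and $x$ is a run. Finally, $z_n-s_n=\eta_nF_{n+1}x\ne0$, because $u_{n+1}\ne0$. □

**Lemma 3.7.** *Let $\{\varepsilon_n\}$ be regular and $\beta_n\to\beta>1/3$. There are $\kappa>0$, $n_0$ and a sequence $y$ in a separable Hilbert space such that $\|y_n\|=\varepsilon_n$ for $n\ge1$ and*
$$Q_{nk}(y)\ge\kappa\varepsilon_n^2\qquad(n_0\le n<k\le\infty).$$

*Proof.* Let $m(\omega)=\eta^{-1}[(1+\beta)e^{-i\omega}-\beta e^{-2i\omega}-1]$. Then
$$\operatorname{Re}m(\omega)=\eta^{-1}(1-\cos\omega)\big(\beta(1+2\cos\omega)-1\big).$$
Since $\beta>1/3$, there is an interval $I$ of length $2l>0$ on which $\operatorname{Re}m\ge m_0>0$. Work in $L^2(I;\mathbb C)$ with normalized Lebesgue measure, and put $y_0=0$ and $y_n(\omega)=\varepsilon_ne^{in\omega}$.

For $n\ne k$ we have $|\langle y_n,y_k\rangle|\le\gamma\varepsilon_n\varepsilon_k$, where $\gamma=\sup_{j\ge1}|\sin(jl)|/(jl)<1$. Hence $\|y_n-y_k\|^2\ge(1-\gamma)\varepsilon_n^2$, also for $k=\infty$.

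Regularity and the limits $\beta_n\to\beta$, $\psi_n\to0$, $\eta_n\to\eta$ give $\|F_ny-my_n\|=o(\varepsilon_n)$. Consequently, uniformly in $k>n$,
$$Q_{nk}(y)\ge m_0\|y_n-y_k\|^2-o(\varepsilon_n^2)\ge\big(m_0(1-\gamma)-o(1)\big)\varepsilon_n^2 .\qquad\square$$

**Theorem 3.8.** *Let $\{\varepsilon_n\}$ be regular, and assume one of the following.*

(a) *$\beta_n=(T_n-1)/T_{n+1}$ for a scale with $T_2>1$ and $\sup T_n>3/2$. Moreover, $\psi_n=O(\varepsilon_n^2)$ and $\sum T_n\varepsilon_n^2=\infty$.*

(b) *$\beta_n=(n-1)/(n+\alpha-1)$ with $\alpha>0$. Moreover, $\psi_n=O(n^{-q})$ and $\limsup n^{q/2}\varepsilon_n>0$ for some $q\in(1,2]$.*

*Then there are a problem with $\mathcal K=0$ in a separable Hilbert space and a bounded run satisfying (3.6) that does not converge weakly.*

*Proof.* In both cases, $\beta_n>0$ for $n\ge2$ and $\lim\beta_n>1/3$.

**Claim 1.** It suffices to find a bounded divergent real sequence $\zeta$ whose differences $\Delta_n=\zeta_n-\zeta_{n-1}$ satisfy
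$$\Delta_n=O(\varepsilon_n),\qquad |\Delta_{n+1}-\Delta_n|+(1-\beta_n)|\Delta_n|+\psi_n|\zeta_n+\beta_n\Delta_n|=O(\varepsilon_n^2). \tag{3.7}$$

The second expression bounds $\eta_n|F_{n+1}\zeta|$. By regularity, $F_n\zeta=O(\varepsilon_n^2)$, and so $|Q_{nk}(\zeta)|\le C\varepsilon_n^2$ for $n<k\le\infty$. Take $y$ from Lemma 3.7 and $\delta>0$ with $C\delta^2\le\kappa$. Lemma 3.6 applies to $\xi=(y,\delta\zeta)$. One coordinate of the resulting bounded run is a positive multiple of $\zeta_n$, so the run has no weak limit.

**Claim 2.** Such a sequence exists in case (a).

Define $N_1=1$, $\ell_j=\lceil T_{N_j}\rceil$, $N_{j+1}=N_j+2\ell_j$ and $a_j=\varepsilon_{N_{j+1}}$. For $N_j\le n\le N_{j+1}$ we have $\ell_j/2\le T_n\le(1+2A)\ell_j$. In particular, $\ell_{j+1}\le2(1+2A)\ell_j$. Therefore
$$\sum_{N_{j+1}\le n<N_{j+2}}T_n\varepsilon_n^2\le2(1+2A)\ell_{j+1}^2a_j^2=O(\ell_j^2a_j^2),$$
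and it follows that $\sum_j(\ell_ja_j)^2=\infty$.

For $N_j\le n\le N_{j+1}$, put
$$\nu_n=\min\{a_j^2,\ a_j/\ell_j\}\,\min\{n-N_j,\ N_{j+1}-n\}.$$
Then
$$0\le\nu_n\le\min\{\varepsilon_n,\ 2T_n\varepsilon_n^2\},\qquad|\nu_{n+1}-\nu_n|\le\varepsilon_n^2.$$
The sum of $\nu_n$ over the $j$th block is $\min\{(\ell_ja_j)^2,\ell_ja_j\}$. Hence $\sum\nu_n=\infty$.

Let $\zeta_0=0$ and $\zeta_n=\sin\big((\nu_1+\dots+\nu_n)/\varepsilon_1\big)$. The argument of the sine tends to infinity in steps of at most one, so $\zeta$ diverges. We have $\Delta_n=O(\nu_n)$, and Taylor's formula gives
$$\Delta_{n+1}-\Delta_n=O\big(|\nu_{n+1}-\nu_n|+\nu_n^2+\nu_{n+1}^2\big)=O(\varepsilon_n^2).$$
Since $1-\beta_n\le(1+A)/T_n$ and $\psi_n=O(\varepsilon_n^2)$, condition (3.7) holds.

**Claim 3.** Such a sequence exists in case (b).

Choose $\gamma>0$ and integers $N_j$ with $N_{j+1}\ge4N_j$, $\varepsilon_{N_j}\ge\gamma N_j^{-q/2}$ and $\ell_j:=N_j^{q/2}/2\ge8$. Let $\chi$ be smooth, supported in $[\frac14,\frac34]$ and equal to one on $[\frac38,\frac58]$. Put
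$$\zeta_n=\sum_j\chi\big((N_j-n)/\ell_j\big).$$
This bounded sequence takes each of the values $0$ and $1$ infinitely often.

If $n$ lies in none of the disjoint intervals $[N_j/2,N_j]$, then $\zeta_{n-1}=\zeta_n=\zeta_{n+1}=0$. On the $j$th interval, $\Delta_n$ and $1-\beta_n$ are $O(\ell_j^{-1})$, while $\Delta_{n+1}-\Delta_n$ and $\psi_n$ are $O(\ell_j^{-2})$. There we also have $\varepsilon_n\ge\gamma/(2\ell_j)$. Thus (3.7) holds. □

Call the parameters of Algorithm 1 *safe* if every run, for every problem satisfying Assumption 1 in every real Hilbert space, converges weakly to a solution.

**Corollary 3.9.** *Let $\{\varepsilon_n\}$ be regular.*

(a) *If $\beta_n=\beta\in(1/3,1)$ and $\psi_n=0$, the parameters are safe if and only if $\sum\varepsilon_n^2<\infty$.*

(b) *If $\beta_n=\frac{n-1}{n+\alpha-1}$ with $\alpha>1$ and $\psi_n=0$, they are safe if and only if $\sum n\varepsilon_n^2<\infty$.*

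(c) *If $\beta_n=\frac{n-1}{n+\alpha-1}$ with $\alpha>0$ and $\psi_n\asymp n^{-q}$ with $1<q\le2$, they are safe if and only if $\varepsilon_n=o(n^{-q/2})$.*

*The equivalences remain true if only runs with $\theta_n=\hat\theta_n$ are considered.*

*Proof.* Combine Example 2.5 with Theorems 3.4, 3.5 and 3.8. □

**Remark 3.10.** Let $\beta_n=\frac{n-1}{n+\alpha-1}$ with $\alpha>1$, let $\psi_n\asymp n^{-q}$ with $q>1$, and let $\varepsilon_n=bn^{-r}$ with $b>0$ and $r\ge0$. Then the parameters are safe exactly when
$$r>\min\{q/2,\,1\}.$$
For $q\le2$ this is Corollary 3.9(c). For $q>2$, use Theorem 3.4 if $r>1$ and Theorem 3.8(a) if $r\le1$.

## 4. Convex minimization problem

Consider the problem

$$\min_{x\in\mathcal H}\ \mathcal S(x)+\mathcal T(x). \tag{4.1}$$

**Assumption 2.** The function $\mathcal S$ is convex with Lipschitz continuous gradient, $\mathcal T$ is proper, convex and lower semicontinuous, and (4.1) has a solution.

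The operators $\mathcal K=\nabla\mathcal S$ and $\mathcal B=\partial\mathcal T$ then satisfy Assumption 1, and $\Omega$ is the set of minimizers [12]. This gives the following result.

**Theorem 4.1.** *Let Assumption 2 hold, and let the parameters satisfy the hypotheses of Theorem 3.4 or Theorem 3.5. Then every run of Algorithm 1 with $\mathcal K=\nabla\mathcal S$ and $\mathcal B=\partial\mathcal T$ converges weakly to a solution of (4.1).*

In particular, Algorithm 3 of [1] still converges on the signal recovery problem of [1, Example 5.3] when its cap $10^{-16}(n+1)^{-4}$ is replaced by any cap $o(1/n)$. We claim no necessity for (4.1), because the operators of Theorem 3.8 need not be subdifferentials.

## 5. Examples

**Example 5.1** (Divergence in $\mathbb R^4$). Let
$$\beta_n=\frac{n-1}{n+\alpha-1},\qquad\psi_n=\frac a{(n+1)^2},\qquad\varphi_n=O(n^{-2}),\qquad\varepsilon_n=\frac bn,$$
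where $\alpha,b>0$ and $0\le a<1$. Apart from the cap, this includes the parameters of the experiments in [1]. Take $\mathcal K=0$, $y_0=\zeta_0=0$ and
$$y_n=\frac{e^{in\pi/3}}n\in\mathbb C,\qquad\zeta_n=\sin\log n.$$
For $n<k\le\infty$, write $\rho=1/n-1/k$. Note that $\rho\le|y_n-y_k|$.

We have $F_ny=m_ny_n$, where for $n\ge2$
$$\eta_nm_{n+1}=(1-\psi_n)\Big((1+\beta_n)\frac{n+1}ne^{-i\pi/3}-\beta_n\frac{n+1}{n-1}e^{-2i\pi/3}\Big)-1.$$
Thus $m_n\to e^{-i\pi/3}/\eta$ and $m_{n+1}-m_n=O(n^{-2})$, so $|m_n-m_k|\le C\rho$. Since $F_ny-F_ky=m_n(y_n-y_k)+(m_n-m_k)y_k$, for large $n$ we obtain
$$Q_{nk}(y)\ge(\operatorname{Re}m_n-C/k)\,|y_n-y_k|^2\ge\frac{\rho^2}{4\eta}.$$

The $j$th derivative of $\sin\log t$ is $O(t^{-j})$. With $\Delta_n=\zeta_n-\zeta_{n-1}$, the identity
$$-\eta_nF_{n+1}\zeta=\Delta_{n+1}-\Delta_n+(1-\beta_n)\Delta_n+\psi_n(\zeta_n+\beta_n\Delta_n)$$
therefore gives $F_n\zeta=O(n^{-2})$ and $F_{n+1}\zeta-F_n\zeta=O(n^{-3})$. Hence $|F_n\zeta-F_k\zeta|\le C'\rho/n$. Also,
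$$|\zeta_n-\zeta_k|\le\min\{2,\log(k/n)\}\le4n\rho.$$
It follows that $|Q_{nk}(\zeta)|\le4C'\rho^2$.

For small $\delta>0$, Lemma 3.6 applies to $(y,\delta\zeta)$. It gives a bounded divergent run in $\mathbb R^4$ with $\|x_n-x_{n-1}\|\le b/n$. Taking $a=0$ and $\alpha=3$ shows that the summability condition in (1.3) does not make (1.2) converge when $\theta_n=(n-1)/(n+2)$.

**Example 5.2** (The restriction $\alpha>1$). Let $\beta_n=\frac{n-1}{n+\alpha-1}$ with $0<\alpha\le1$, let $\psi_n=0$, and let $\varepsilon_n=1/(n\log(n+2))$. Then $\sum n\varepsilon_n^2<\infty$.

On $\mathbb R$, take $\mathcal K=0$, let $\mathcal B$ be the normal cone of $[0,\infty)$, and use $\theta_n=\hat\theta_n$ with $x_0=x_1=-1$. Then $x_2=0$ and $x_2-x_1\ge\varepsilon_1$. Since $\beta_n\varepsilon_{n-1}\ge\frac{n-1}n\varepsilon_{n-1}\ge\varepsilon_n$, induction gives $x_{n+1}-x_n=\varepsilon_n$ for $n\ge2$. Hence $x_n\to\infty$, and Corollary 3.9(b) does not extend to $\alpha\le1$.

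## 6. Conclusions

For regular caps, we found exact conditions for weak convergence of the adaptive Tseng method in the three cases of Corollary 3.9. Without shrinkage, square summability is exact for a constant inertial bound in $(1/3,1)$, and the bound $(n-1)/(n+\alpha-1)$ with $\alpha>1$ adds the weight $n$. A summable shrinkage of exact order $n^{-q}$, $1<q\le2$, moves the threshold to $o(n^{-q/2})$. The general counterexamples are infinite dimensional. Exact conditions in a fixed finite dimension, and for convex minimization alone, are not determined here.
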